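# O³ERS without Confidence Sets: A Short Proof and a Correction of Its Regret Bound

Claude

*Autonomous unpublished manuscript*

*Keywords*: Explainable recommendation systems; Factorization bandit; Regret analysis

**Abstract.** O³ERS is a factorization bandit that learns from both clicks and tags. Liang, Zheng, Wang and Zhu bound its regret by $O(\sqrt T\log T)$, using Q-linear convergence of the estimates, four confidence ellipsoids and an optimism argument. We show that the convergence hypothesis makes the ellipsoids and the optimism unnecessary. One comparison of scores and one determinant identity give the same rate on every run that satisfies the hypothesis, and give $O(\log^2T)$ on a fixed instance. We do not prove their explicit inequality for every horizon, because it is false in that generality, as two counterexamples show. We prove it for all sufficiently large horizons, and we prove a corrected bound for every horizon.

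## 1. Introduction

An explainable recommendation system shows a user an item together with a reason for choosing it. In O³ERS [7] the reason is a cloud of tags. The algorithm maintains latent vectors for users, items and tags, and selects the item with the largest predicted reward plus exploration bonus. Theorem 1 of [7], its main theoretical result, is an explicit regret bound of order $\sqrt T\log T$. That theorem raises two problems.

**Problem 1:** How much of its proof is needed?

The proof uses Q-linear convergence and martingale inequalities to construct confidence ellipsoids. It then shows that the scores are nearly optimistic, splits the regret of a round into eight terms, and sums them. But the convergence hypothesis already says that the predicted rewards are accurate. Only the cost of the bonus remains to be bounded.

**Problem 2:** For which horizons is the explicit bound true?

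Every user and item has its own design matrices, so the cost of exploration is paid for each of them. The published bound depends on their numbers only logarithmically. It also credits each tag as though it had been available from the first round.

This paper makes three contributions.

1. For **Problem 1**, we give a short deterministic proof of a regret bound valid for every horizon (Theorem 1). It assumes nothing about the noise.
2. We deduce the rate claimed in [7], the published inequality for all large horizons, and a corrected inequality of the same shape (Corollary 1).
3. For **Problem 2**, we show that the published inequality can fail under its hypothesis as worded (Proposition 1). For suitable initial values it also fails under the stronger hypothesis that its proof uses (Proposition 2).

Our positive results use this stronger hypothesis, which is Assumption 1 below.

Section 2 reviews earlier work, Section 3 states the bounds, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the appendices. Appendices A–C contain the whole proof of Theorem 1.

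## 2. Related Work

Two groups of studies are relevant: those that analyze factorization bandits, and those that supply the tools for linear bandits.

### 2.1. Factorization Bandits

The closest work is that of Liang et al. [7]. Their analysis follows Wang et al. [9, 10], and Wu et al. [11] use the same approach for influence maximization. These papers combine confidence ellipsoids with Q-linear convergence of alternating least squares. For the latter they refer to Uschmajew [8], whose theorem is local and concerns a fixed objective. Dadkhahi and Negahban [3] propose another alternating bandit and leave its regret open. We know of no other proof or correction of the theorem in [7].

### 2.2. Linear Bandits

Our tools are standard. Lemma 1 adapts the familiar fact that maximizing an estimate loses at most twice its error; see, for example, [6]. Lemma 2 is the elliptical potential argument of Dani et al. [4] and Abbasi-Yadkori et al. [1], with the factor for arbitrary regularization found in Faury et al. [5, Lemma 15]. Dividing a sum of squares by the reward gap also comes from [4, 1]. Ben Yahmed et al. [2] recently analyzed LinUCB without valid confidence sets, using curvature of the action set instead.

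What we add is the observation that these elementary tools suffice for O³ERS, together with the correction and the counterexamples.

## 3. Methodology

We first fix the model and recall the algorithm of [7]. We then state the bounds and discuss their hypothesis.

### 3.1. Notations and Problem Settings

The sets $\mathcal U,\mathcal I,\mathcal T$ of users, items and tags are finite. User $u$ owns unknown vectors $m_u^*,g_u^*\in\mathbb R^d$, and item $a$ owns $n_a^*,h_a^*\in\mathbb R^d$. The mean recommendation reward is
$$\mu(u,a)=m_u^{*\top}n_a^*+g_u^{*\top}h_a^*.$$
Tag $v$ owns $s_v^*\in\mathbb R^{2d}$ and has mean explanation reward $(m_u^*,n_a^*)^\top s_v^*$. Both rewards are observed with noise.

In round $t$, user $u_t$ arrives and receives an item $a_t$ from a candidate set $\mathcal A_t\subseteq\mathcal I$. With $a_t^*$ the best candidate, the regret is
$$R(T)=\sum_{t=1}^T\mathcal R_t,\qquad \mathcal R_t=\mu(u_t,a_t^*)-\mu(u_t,a_t).$$
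Let $\Delta$ be the smallest positive value of $\mu(u,a)-\mu(u,a')$, or $\infty$ if there is none.

Sums over $x$ run over the four *types* $m,n,g,h$. For a pair $(u,a)$, Table 1 assigns to each type a partner type $\bar x$, an owner $k$ and a regressor $y$. We write $x_{k,t}$ for the estimate of $x_k^*$ used in round $t$, and $\|y\|_M=\sqrt{y^\top My}$.

**Table 1.** The four types for the pair $(u,a)$ in round $t$.

| Type $x$ | Partner $\bar x$ | Owner $k$ | Regressor $y$ | Number of owners $N_x$ | Design matrix in [7] |
|---|---|---|---|---|---|
| $m$ | $n$ | $u$ | $n_{a,t}$ | $\lvert\mathcal U\rvert$ | $\mathbf A$ |
| $n$ | $m$ | $a$ | $m_{u,t}$ | $\lvert\mathcal I\rvert$ | $\mathbf B$ |
| $g$ | $h$ | $u$ | $h_{a,t}$ | $\lvert\mathcal U\rvert$ | $\mathbf C$ |
| $h$ | $g$ | $a$ | $g_{u,t}$ | $\lvert\mathcal I\rvert$ | $\mathbf D$ |

**Assumption 1. (Q-linear Convergence)** *For each $x\in\{m,n,g,h,s\}$ there are constants $L_x>0$ and $\rho_x\in(0,1)$ such that, for every owner $k$ and all $t\le T$,*
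$$\|x_k^*\|\le L_x,\qquad \|x_{k,t}\|\le L_x,\qquad \|x_{k,t}-x_k^*\|\le2L_x\rho_x^t.$$

Here $\rho_x$ is $q_x+\epsilon_x$ in [7], and $2L_x$ bounds the initial error. Put $Q_x(t)=\sum_{j=1}^t\rho_x^j$.

Assumption 1 is the hypothesis that the argument in [7] uses. Its Equation (8) applies geometric decay to an arbitrary user and item, its Equation (22) bounds the estimates by $L_x$, and its Equations (22) and (26) sum the errors over time. Lemma 1 of [7] words the hypothesis more weakly, as
$$\|x_k^*\|\le L_x,\qquad \|x_{k,t}-x_k^*\|\le Q_x(t).\tag{1}$$
Section 4 tests both versions.

### 3.2. O³ERS

Fix regularizers $\lambda_x>0$ and $\delta\in(0,1)$. Each vector has a design matrix $V^x_{k,t}$ and an auxiliary vector $z^x_{k,t}$, starting from $V^x_{k,1}=\lambda_xI$ and $z^x_{k,1}=0$. In [7] the coordinates of the initial estimates are drawn uniformly from $[0,1]$. Our bounds allow any initial values.

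#### *3.2.1. Online Learning*

After round $t$, let $e_t$ be the observed recommendation reward minus its prediction. Let $e_{t,v}$ be the corresponding residual for each tag $v$ that the user supplies. For each type, with $k$ and $y$ taken from the pair $(u_t,a_t)$, the update is
$$
\begin{aligned}
V^x_{k,t+1}&=V^x_{k,t}+yy^\top+\sum_v\sigma_v\sigma_v^\top,\\
z^x_{k,t+1}&=z^x_{k,t}+(e_t+x_{k,t}^\top y)\,y+\sum_v(e_{t,v}+x_{k,t}^\top\sigma_v)\,\sigma_v,\\
x_{k,t+1}&=(V^x_{k,t+1})^{-1}z^x_{k,t+1}.
\end{aligned}\tag{2}
$$
Here $\sigma_v$ is the first half of $s_{v,t}$ for $x=m$, its second half for $x=n$, and zero otherwise. We call the sums over $v$ the *tag terms*. Other users and items are unchanged. The tag vectors have their own ridge update and determine the displayed tag cloud; we need neither of these steps.

#### *3.2.2. Online Recommendation*

The algorithm selects
$$a_t\in\arg\max_{a\in\mathcal A_t}\ \big[\hat\mu_t(a)+b_t(a)\big],\tag{3}$$
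where, with $k$ and $y$ taken from the pair $(u_t,a)$,
$$\hat\mu_t(a)=m_{u_t,t}^\top n_{a,t}+g_{u_t,t}^\top h_{a,t},\qquad b_t(a)=\sum_x\alpha^x_{k,t}\,\|y\|_{(V^x_{k,t})^{-1}}.$$
We have omitted a summand of the score that is the same for all items. The weights are
$$\alpha^x_{k,t}=\sqrt{\lambda_x}L_x+\frac{2L_xL_{\bar x}^2}{\sqrt{\lambda_x}}Q_{\bar x}(t)+\beta^x_{k,t},\tag{4}$$
$$
\beta^x_{k,t}=\begin{cases}
\sqrt{d\ln\dfrac{1+tL_{\bar x}/\lambda_x}{\delta}},&x=g,h,\\[3mm]
\dfrac{2L_mL_s^2}{\sqrt{\lambda_x}}Q_s(t)+\displaystyle\sum_W\sqrt{\ln\frac{(\det V^x_{k,t}/\det W)^{1/2}}{\delta}},&x=m,n.
\end{cases}
$$
The last sum has two terms: $W$ is $V^x_{k,t}$ with either all its tag terms or all its terms $yy^\top$ deleted. Write $\alpha^x=\max_{k,\,t\le T}\alpha^x_{k,t}$.

### 3.3. Regret Analysis of O³ERS

Theorem 1 of [7] asserts that, for conditionally $1/\sqrt2$-sub-Gaussian noise and with probability $1-\delta$,
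$$R(T)\le\frac{2\alpha^nL_mQ_m(T)}{\sqrt{\lambda_n}}+\frac{2\alpha^hL_gQ_g(T)}{\sqrt{\lambda_g}}+\sum_x2\alpha^x\sqrt{2TP_x},\tag{5}$$
where
$$P_x=d\ln\Big(1+\frac{TL_{\bar x}}{\lambda_xd}\Big)\quad(x=g,h),\qquad P_x=\ln\sum_k\frac{(\det V^x_k/\det W^x_k)^{1/2}}{\delta}\quad(x=m,n).$$
Here $V^x_k=V^x_{k,T+1}$ is the final design matrix, and $W^x_k$ is $\lambda_xI$ plus its tag terms. One denominator lacks the exponent $1/2$ in each of Equations (4) and (14) of [7]. We have restored it, following Equation (22) there. That denominator equals $1$ in our counterexamples.

Our bound credits each tag when it arrives. For a given type, let $k_t$ and $y_t$ be the owner and regressor of the selected pair. Define
$$w^x_t=\|y_t\|_{(V^x_{k_t,t})^{-1}},\qquad Z^x_k=\lambda_x^d\prod_{t\le T:\,k_t=k}\frac{\det V^x_{k,t+1}}{\det(V^x_{k,t}+y_ty_t^\top)},\qquad \Gamma_x=\sum_k\ln\frac{\det V^x_k}{Z^x_k}.$$
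Thus $Z^x_k$ collects the growth of the determinant caused by tags, and replaces $\det W^x_k$. Finally, put
$$\varepsilon_t=2\sum_xL_xL_{\bar x}\rho_x^t,\qquad \kappa_x=\max\{1,L_{\bar x}^2/\lambda_x\}.$$

The next four statements hold on every run that satisfies Assumption 1.

**Lemma 1. (Regret at Time $t$)** *For all $t\le T$, we have $\mathcal R_t\le2\varepsilon_t+b_t(a_t)$.*

**Lemma 2. (Sum of Squared Widths)** *For each type $x$,*
$$\sum_{t=1}^T(w^x_t)^2\le2\kappa_x\Gamma_x,\qquad \Gamma_x\le G_x:=dN_x\ln\Big(1+\frac{TL_{\bar x}^2}{\lambda_xdN_x}\Big).$$

**Theorem 1. (Cumulative Regret until Time $T$)** *Let*
$$E=4\sum_xL_xL_{\bar x}Q_x(T),\qquad \Lambda=\sum_x\alpha^x\sqrt{2\kappa_x\Gamma_x}.$$
*For every $T$, with the weights (4) or any other nonnegative weights,*
$$R(T)\le\min\Big\{E+\Lambda\sqrt T,\ \ 2E+\frac{\Lambda^2}{\Delta}\Big\}.$$

**Corollary 1. (Recovery of the Published Bound)** *Use the weights (4). Fix $d$, $\delta$, the constants $L_x,\lambda_x,\rho_x$, and the numbers of users, items and tags.*

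1. *$R(T)=O(\sqrt T\log T)$ uniformly in $\Delta$, and $R(T)=O(\log^2T)$ for fixed $\Delta$.*
2. *Inequality (5) holds for all $T\ge T_0$, where $T_0$ depends only on the fixed quantities and $\Delta$.*
3. *Suppose that $L_{\bar x}^2\le\lambda_x$ for all four types, that $\delta\le e^{-1/2}$, and that $T\ge2\lambda_x/L_{\bar x}^2$ for $x=g,h$. Then*
$$R(T)\le\sum_x2\alpha^x\sqrt{2TP'_x},\qquad P'_x=\begin{cases}G_x,&x=g,h,\\ \frac12\Gamma_x+\ln\frac1\delta,&x=m,n.\end{cases}\tag{6}$$

Inequality (6) is (5) with corrected logarithms, the same coefficients, and no additive terms. In the simulations of [7], where $\lambda_x=L_x=1$, its conditions hold for all $T\ge2$ and $\delta\le0.6$.

Liang et al. draw two conclusions from their theorem: the regret is sublinear, and tags improve the bound. The first is part 1 of Corollary 1. The second holds in the following sense, proved in Appendix B: for a given sequence of owners and regressors, adding tag terms cannot increase $\Gamma_x$.

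### 3.4. Discussions

**What the proof omits.** We use none of Lemmas 1–3 of [7] and no concentration inequality. The bonus of the best item is discarded because it is nonnegative, so we never need it to cover an estimation error. The only shared step is the potential argument, which [7] cites and we prove.

**The convergence hypothesis.** Assumption 1 is strong, and it cannot be derived from the model. Negating every $g_u^*$ and $h_a^*$ changes no observation, and the estimates cannot converge to both versions of a nonzero vector.

Our proof needs less. It uses bounded regressors and a bound $\varepsilon_t$ on the prediction error over $\mathcal A_t$. For any such bound, Theorem 1 holds with $E=2\sum_t\varepsilon_t$. In particular, errors of order $t^{-1/2}$ still give the rate $\sqrt T\log T$.

The norm bound on the estimates matters only for constants. The other two conditions of Assumption 1 imply $\|x_{k,t}\|\le3L_x$. Using $3L_x$ in $E$, $\kappa_x$ and $G_x$ therefore preserves Theorem 1 and parts 1 and 2 of Corollary 1.

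**The timing of tags.** Equation (26) of [7] bounds the sum of squared widths through the final ratio $\det V^x_k/\det W^x_k$. The potential argument does not give this. Take one owner, $d=\lambda_x=1$, $y_t=1$, and one tag with $\sigma_v=1$ in every round. Then $\sum_t(w^x_t)^2=\sum_t1/(2t-1)$ diverges, while the ratio is $(2T+1)/(T+1)<2$. This is why we use $Z^x_k$.

## 4. Counterexamples

Part 2 of Corollary 1 restricts the horizon. Two questions test whether that restriction can be removed.

- **Q1:** Does (5) hold for every horizon under the worded hypothesis (1)?
- **Q2:** Does it hold for every horizon on runs that satisfy Assumption 1?

### 4.1. Setup

Take $d=1$, all $\lambda_x=L_x=1$, all $\rho_x=4/5$, and any fixed $\delta$. There are no tags, and the noise is zero, which is sub-Gaussian. In both examples $N_x\le2T$ and every estimate lies in $[-1,1]$. Hence every design matrix lies in $[1,T+1]$. Since also $Q_x\le4$, we get $\alpha^x=O(\sqrt{\log T})$ and $P_x=O(\log T)$.

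The right side of (5) is therefore $O(\sqrt T\log T)$, with a constant depending only on $\delta$.

### 4.2. The Hypothesis as Worded (for Q1)

**Proposition 1. (Failure with Random Initialization)** *For each $T$ there is an instance of this setup on which, with uniform initialization, (1) holds surely and $\Pr[R(T)\ge T/5]\to1$ as $T\to\infty$.*

Thus Theorem 1 of [7] is false as stated.

### 4.3. The Hypothesis as Used (for Q2)

**Proposition 2. (Failure with Exact Estimates)** *For every sufficiently large even $T$, there are an instance of this setup and initial estimates in $[0,1]$ such that (1) and Assumption 1 both hold, all estimates are exact from round 2 onward, and $R(T)=T/40$.*

Proposition 2 fixes the initial values, and makes no claim about how likely such a run is under uniform initialization. It does show that convergence does not imply (5). The argument in [7] makes no use of the initial distribution.

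In both examples the number of items is proportional to $T$, so neither conflicts with Corollary 1.

## 5. Conclusion and Future Work

Under the convergence hypothesis used in [7], the regret of O³ERS is at most twice its total prediction error plus the bonuses of the selected items. This yields the claimed rate without confidence sets. The published inequality holds for large horizons but fails in general, and Theorem 1 replaces it at every horizon. We leave open which conditions on the data ensure that the updates (2) have small prediction error.

## A. Proof of Lemma 1 (Regret at Time $t$)

For any user and item, with indices suppressed,
$$|m^\top n-m^{*\top}n^*|\le\|m-m^*\|\,\|n\|+\|m^*\|\,\|n-n^*\|\le2L_mL_n(\rho_m^t+\rho_n^t).$$
The same holds for $g,h$, so $|\hat\mu_t(a)-\mu(u_t,a)|\le\varepsilon_t$ for every $a$. By (3) and $b_t(a_t^*)\ge0$,
$$\mathcal R_t\le2\varepsilon_t+\hat\mu_t(a_t^*)-\hat\mu_t(a_t)\le2\varepsilon_t+b_t(a_t).\qquad\blacksquare$$

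## B. Proof of Lemma 2 (Sum of Squared Widths)

Suppress the type. The identity $\det(V+yy^\top)=(1+\|y\|_{V^{-1}}^2)\det V$, telescoped over the rounds of each owner, gives
$$\Gamma=\sum_{t=1}^T\ln(1+w_t^2).\tag{7}$$
Since $V_{k,t}\succeq\lambda I$, we have $w_t^2\le\kappa$. The inequality $r\le2\ln(1+r)$ on $[0,1]$ then gives $w_t^2/\kappa\le2\ln(1+w_t^2/\kappa)\le2\ln(1+w_t^2)$. Summing proves the first claim.

Now keep all $k_t,y_t$ fixed. Deleting tag terms decreases the matrices, so it cannot decrease the widths or the sum (7). With all tag terms deleted, the same telescoping gives
$$\Gamma\le\sum_k\ln\det\Big(I+\lambda^{-1}\sum_{t:\,k_t=k}y_ty_t^\top\Big).$$
These $N$ matrices have $dN$ eigenvalues in total, with sum at most $dN+TL_{\bar x}^2/\lambda$. The AM–GM inequality gives $\Gamma\le G$. $\blacksquare$

## C. Proof of Theorem 1 (Cumulative Regret until Time $T$)

Write $b_t=b_t(a_t)\le\sum_x\alpha^xw^x_t$. The triangle inequality in $\mathbb R^T$ and Lemma 2 give $\sum_tb_t^2\le\Lambda^2$. Since $2\sum_t\varepsilon_t=E$, Lemma 1 and the Cauchy–Schwarz inequality give $R(T)\le E+\Lambda\sqrt T$.

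If $\mathcal R_t>0$, then $\mathcal R_t\ge\Delta$, and so
$$b_t\le\frac{\mathcal R_t}2+\frac{b_t^2}{2\mathcal R_t}\le\frac{\mathcal R_t}2+\frac{b_t^2}{2\Delta}.$$
Lemma 1 now gives $\mathcal R_t\le4\varepsilon_t+b_t^2/\Delta$, which also holds when $\mathcal R_t=0$. Summing gives the second bound. $\blacksquare$

## D. Proof of Corollary 1 (Recovery of the Published Bound)

*Part 1.* We have $Q_x\le\rho_x/(1-\rho_x)$, so $E=O(1)$. Each round adds at most $1+|\mathcal T|$ bounded rank-one terms to a design matrix, so its eigenvalues are $O(T)$. Every $W$ in the weights satisfies $W\succeq\lambda_xI$. Hence $\alpha^x=O(\sqrt{\log T})$, and Lemma 2 gives $\Lambda=O(\log T)$. Apply Theorem 1.

*Part 2.* Every term on the right of (5) is nonnegative. The term $x=g$ is at least a positive constant times $\sqrt T$, because $\alpha^g\ge\sqrt{\lambda_g}L_g$ and $P_g$ is positive and increasing in $T$. It therefore eventually exceeds the $O(\log^2T)$ bound of part 1.

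*Part 3.* By (4) and AM–GM, $\alpha^x\ge2L_xL_{\bar x}\sqrt{2Q_{\bar x}(T)}$. Since $Q_{\bar x}(T)\le T$,
$$E=\sum_x4L_xL_{\bar x}Q_{\bar x}(T)\le\sum_x\alpha^x\sqrt{2T}.$$
Here all $\kappa_x=1$, so Theorem 1 gives
$$R(T)\le\sum_x\alpha^x\sqrt{2T}\,\big(1+\sqrt{\Gamma_x}\big)\le\sum_x2\alpha^x\sqrt{T(1+\Gamma_x)}.$$
It remains to check that $1+\Gamma_x\le2P'_x$. For $x=m,n$, this is the condition $\delta\le e^{-1/2}$. For $x=g,h$, it follows from $\Gamma_x\le G_x$ and from Bernoulli's inequality, which gives $G_x\ge\ln(1+TL_{\bar x}^2/\lambda_x)\ge\ln3>1$. $\blacksquare$

## E. Proof of Proposition 1 (Failure with Random Initialization)

Each round brings a new user with $m^*=g^*=1/2$ and two new candidate items. One has $n^*=h^*=1/4$, and the other has $n^*=h^*=3/4$. Their rewards are $1/4$ and $3/4$.

Every initial error is at most $3/4<Q_x(1)$. Each estimate is updated at most once. By (2), it then becomes
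$$\frac{(r-p)\,y}{1+y^2},\tag{8}$$
where $r$ is the reward, $y$ is the partner's initial value, and $p$ is the product of the other two initial values. As $r,p,y\in[0,1]$, the new estimate has absolute value at most $1/2$. Its error is at most $5/4<36/25=Q_x(2)$, and it appears only at times $t\ge2$. Thus (1) holds.

The two candidates of a round have the same design matrices and the same deterministic weights. Given the user's initial values, their scores are independent with a common continuous distribution. Each is therefore selected with probability $1/2$. Different rounds depend on disjoint sets of initial values, so $2R(T)$ is binomial with parameters $T$ and $1/2$. The law of large numbers completes the proof. $\blacksquare$

## F. Proof of Proposition 2 (Failure with Exact Estimates)

Let $\gamma=\sqrt{2/5}$. There is one user, one good item, and $T/2$ null items. The four scalars owned by the user and the good item have initial value $\gamma$ and true value $-\gamma/4$. The good item thus has reward $\gamma^2/8=1/20$. All initial and true values of the null items are $0$.

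The first $T/2$ rounds offer only the good item. Each later round offers it together with a new null item.

*The estimates.* The initial errors are at most $5\gamma/4<4/5$. By (8), the first update sends each of the four nonzero estimates to
$$\frac{(1/20-2/5)\,\gamma}{1+2/5}=-\frac\gamma4.$$
Now every estimate is exact and satisfies $z=Vx$. This persists, because the residual is zero and (2) gives $z+xy^2=(V+y^2)x$. Hence (1) and Assumption 1 hold.

*The selections.* Each round of the first half adds at least $(\gamma/4)^2=1/40$ to every design matrix of the user and the good item. In the second half, the score of the good item is therefore $1/20+O(\sqrt{\log T/T})$.

A new null item has design matrices equal to $1$, and all weights are at least $1$. Its bonus terms of types $n$ and $h$ give it a score of at least $2\cdot\gamma/4>0.3$. For large $T$ the null item is thus selected in every round of the second half, and $R(T)=(T/2)(1/20)=T/40$. $\blacksquare$
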